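# Sharp Sparsity Bounds for Gamma-Process Hypergraphs at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse tensor (hypergraph) process is a prior for high-order interactions in which a vanishing fraction of the possible interactions occurs. The known upper and lower bounds on this fraction, the sparsity ratio, do not match, and they come with a polynomial failure probability. We find the exact rate, constant and Gaussian fluctuations of the ratio. We then determine the logarithm of both tail probabilities, up to a factor $1+o(1)$, at every threshold outside the Gaussian window. The extreme lower tail has an explicit rate, which is attained first by hypergraphs built around a few hubs and then by matchings.

## 1 Introduction

Records of multiway interactions, such as which customer bought which product from which seller, usually cover a tiny share of the possible combinations. The sparse tensor process of Tillinghast and Zhe (2021) reproduces this feature: its sparsity ratio tends to zero as a size parameter $\alpha$ grows. Wang et al. (2022) used the process to embed interaction events, and proved quantitative bounds on the ratio.

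Their two bounds differ by a factor larger than any power of $\log\alpha$, so they do not identify the convergence rate. Nor do they say how likely the prior is to produce a hypergraph of a given atypical density. We settle both questions for any number of node types and components. Our contributions are as follows.

- **Rate.** The ratio is asymptotic to an explicit multiple of $(\log\alpha)^{-K}$, where $K$ is the order of the interactions. We also prove exponential concentration and a central limit theorem.
- **Confidence.** For every proposed upper or lower bound outside the Gaussian window, we compute the exponent of its failure probability, including the leading constant.
- **Extreme sparsity.** The result includes arbitrarily small ratios. Below $\alpha^{-(K-1)}$, two different structures compete, and we locate the point where one overtakes the other.

## 2 Background

We consider interactions among $K\ge2$ types of nodes. An interaction is a hyperedge with one node of each type, and a node is *active* if it belongs to a hyperedge. If there are $N\ge1$ distinct hyperedges and $D_k$ active nodes of type $k$, the sparsity ratio is
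$$\rho=\frac{N}{D_1\cdots D_K}\in(0,1].$$
Every event stated in terms of $\rho$ includes the condition $N\ge1$.

A Gamma process on $[0,\alpha]$ is a random discrete measure with independent uniform atom locations. Its weights form a Poisson process on $(0,\infty)$ with intensity $\alpha\nu$, where $\nu(\mathrm dx)=x^{-1}e^{-x}\mathrm dx$.

## 3 Model

### 3.1 The Sparse Hypergraph Process

Fix $K\ge2$ and $R\ge1$. Take independent Gamma processes $W_{k,r}$ on $[0,\alpha]$, and draw a Poisson point process
$$T\sim\mathrm{PPP}\Big(\sum_{r=1}^R W_{1,r}\times\cdots\times W_{K,r}\Big).\tag{1}$$
The atoms are the nodes, and the distinct points of $T$ are the hyperedges. We call the $R$ summands *components*. Almost surely they share no nodes. For almost sure statements, different values of $\alpha$ are coupled by restricting one process on $[0,\infty)^K$.

Wang et al. (2022, Lemma 3.2) state that for large $\alpha$, with probability at least $1-(C\alpha)^{-K}$,
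$$\frac{e^{-1.03K(2K\log\alpha)^{1/K}}}{2K\log\alpha}\Big[\frac{1.82}{(K-1)\log(1.01\alpha)}\Big]^K\le\rho\le\Big[\frac{2.11}{(K-1)\log(0.99\alpha)}\Big]^K.\tag{2}$$
Like that lemma, our results concern (1), and not the variant in which the components are merged.

### 3.2 Theoretical Analysis of Sparsity

Put
$$\Lambda=R(K-1)\log\alpha,\qquad d=\alpha\Lambda,\qquad Y=\Lambda^K\rho .$$
The quantity $d$ will be the typical number of active nodes of each type. Let $f(x)=1-e^{-x_1\cdots x_K}$ and $g(x_1)=\int f(x)\,\nu(\mathrm dx_2)\cdots\nu(\mathrm dx_K)$, and set
$$c_K=\int g\,\mathrm d\nu,\qquad y_0=Rc_K,\qquad \sigma^2=KR\int g^2\,\mathrm d\nu .$$
Since $0<g(x)<x$, we have $0<c_K<1$ and $0<\sigma<\infty$.

**Theorem 3.1.** *There are $c,C>0$, depending only on $K$ and $R$, such that for all large $\alpha$ and all $\delta\in(0,1]$, with probability at least $1-Ce^{-c\delta^2\alpha}$,*
$$\frac{Rc_K-\delta}{[R(K-1)\log\alpha]^K}\le\rho\le\frac{Rc_K+\delta}{[R(K-1)\log\alpha]^K}.$$
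*Moreover, $Y\to y_0$ almost surely, and $\sqrt\alpha\,(Y-y_0)\Rightarrow\mathcal N(0,\sigma^2)$.*

To describe the tails we need two rate functions. Let $\phi(u)=u\log u-u+1$. For a family $h=(h_{k,r})$ of nonnegative measurable functions on $(0,\infty)$, define
$$\mathcal H(h)=\sum_{k,r}\int\phi(h_{k,r})\,\mathrm d\nu,\qquad \Phi(h)=\sum_r\int f(x)\prod_k h_{k,r}(x_k)\,\nu(\mathrm dx_k).$$
Set $I(y)=\inf\{\mathcal H(h):\Phi(h)=y\}$, $\kappa=K^{1/(K-1)}$, and
$$J(\xi)=\begin{cases}1+K\xi\log(2-2/K),&0\le\xi\le1-1/K,\\ K+K\xi\,(\log(2\xi)-1),&\xi\ge1-1/K.\end{cases}$$

**Theorem 3.2.** *Let $t=t(\alpha)\in(0,1]$ and $y=\Lambda^Kt$. Put $\Psi=-\log\mathbb P(\rho\ge t)$ if $y\ge y_0$, and $\Psi=-\log\mathbb P(\rho\le t)$ if $y<y_0$. The following hold along any sequence $\alpha\to\infty$.*

*(a) If $y\to y_0$ and $\sqrt\alpha\,|y-y_0|\to\infty$, then $\Psi\sim\alpha(y-y_0)^2/(2\sigma^2)$.*

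*(b) If $y\to y_*\in(0,\infty)\setminus\{y_0\}$, then $\Psi\sim\alpha I(y_*)$, and $0<I(y_*)<\infty$.*

*(c) If $y\to\infty$, then with $\tau=K^{-1}t^{1/K}\log y$,*
$$\Psi\sim d\,\min\{1,\;K(1-e^{-\tau})\}.$$

*(d) If $y\to0$ and $t\ge\alpha^{-(K-1)}$, then $\Psi\sim R\alpha\log(1/y)$.*

*(e) If $t=m^{-(K-1)}$ with $m\ge\alpha$, then*
$$\Psi\sim\min\big\{d\,J(\kappa m/d),\;\; d+Km\log(m/\alpha)\big\}.$$

Every sequence of thresholds has a subsequence covered by the central limit theorem or by one of (a)–(e). We note three consequences.

First, at the confidence level of (2), part (a) shows that the best possible bounds are
$$\Lambda^{-K}\Big(y_0\pm(1+o(1))\,\sigma\sqrt{2K\log\alpha/\alpha}\Big).$$

Second, by (c), a ratio above $C(\log\log\alpha)^{-K}$ with $C>\log^K\frac K{K-1}$ is as unlikely, on the exponential scale, as a complete hypergraph.

Third, for $m=\alpha(\log\alpha)^a$ with $a>1$, part (e) gives
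$$\Psi\sim Km\,\min\{\kappa(a-1),\,a\}\,\log\log\alpha .$$
The first value is attained by attaching almost all nodes to a few hubs, and the second by a matching. They cross at $a=\kappa/(\kappa-1)$.

*Proof sketch.* Near the typical value, the node counts are more concentrated than the edge count. A Fourier representation of $f$ linearizes the edge count, which gives Theorem 3.1 and (a). A discretization gives (b), and negative moments give (d). In (c), the numerator and denominator deviate together, and we separate them with the Harris–FKG inequality. For (e), we show that in a component with large total mass almost every active node needs an edge of its own. The weights of these nodes are also confined to intervals of limited logarithmic length, and we compute the probability of this confinement. The Appendix contains the full proofs.

## 4 Related Work

Process (1) extends the graph model of Caron and Fox (2017). Tillinghast and Zhe (2021) proved that $\rho\to0$, and Tillinghast et al. (2022) did the same for a hierarchical variant. The closest result to ours is (2). From this line of work we take the fact that $D_k$ is conditionally Poisson. The appendix of Wang et al. (2022) evaluates $\int(1-e^{-ux})\nu(\mathrm dx)$ as asymptotic to $\frac12\log u$, whereas it equals $\log(1+u)$. Statement (2) nevertheless holds, by Theorem 3.1.

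For graphs, Caron et al. (2023) proved almost sure asymptotics and central limit theorems for node and subgraph counts. When $K=2$, the limit statements in Theorem 3.1 are bipartite counterparts of their results.

The conditional mean of $N$ is a Poisson U-statistic, and our linearization is the projection of Hoeffding (1948). Schulte and Thäle (2023) proved moderate deviations for such statistics. Bonnet and Gusakova (2024) and Adamczak and Kutek (2024) proved tail inequalities. These results concern the numerator alone, and the inequalities do not identify leading constants.

Part (b) follows the method of exponentially good approximation (Dembo and Zeitouni, 1998). It is analogous to the Sanov-type principle for dense graphon samples of Grebík and Pikhurko (2023). Feng (2007) studied large deviations of the Ewens formula with a large parameter, which governs a single node count given the sample size. We know of no published counterpart of (c)–(e).

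## 5 Conclusion

We have identified the limit and the fluctuations of the sparsity ratio, and the leading exponent of both tails at all thresholds. The prefactors of the tail probabilities, and the case where $K$ or $R$ grows with $\alpha$, are not addressed here.

# Appendix

Throughout, $\alpha$ is large, $L=\log\alpha$ and $p=\lfloor\alpha\rfloor-1$. The constants $c,C>0$ may change from line to line and depend only on parameters that are held fixed. To prove an asymptotic equivalence we may pass to subsequences.

## A Gamma processes

Let $\Pi_{k,r}$ be the set of weights of $W_{k,r}$, and let $S_{k,r}$ be their sum. Put $\gamma_r=\prod_kS_{k,r}$. Given the weights, the number $T_r$ of points in component $r$, counted with multiplicity, is Poisson with mean $\gamma_r$. Also given the weights, each tuple $x\in\prod_k\Pi_{k,r}$ is an edge independently with probability $f(x)$. We write $F$ for the conditional mean of $N$, and $N_r$, $D_{k,r}$ for the counts in component $r$.

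**Weights.** Campbell's formula states that, when the integral converges absolutely,
$$\log\mathbb E\exp\sum_{x\in\Pi_{k,r}}\varphi(x)=\alpha\int(e^{\varphi}-1)\,\mathrm d\nu .$$
We have $|\nu(a,\infty)-\log(1/a)|\le1$ for $a\le1$. Each $S=S_{k,r}$ is Gamma$(\alpha,1)$. Hence $e^{-\alpha(u-1-\log u)}$ bounds $\mathbb P(S\ge u\alpha)$ for $u\ge1$, and $\mathbb P(S\le u\alpha)$ for $u\le1$. The density and $1\le\Gamma(\alpha+1)\le\alpha^\alpha$ give
$$\mathbb ES^{-p}\le 1/p!,\qquad \tfrac12e^{-s}(s/\alpha)^\alpha\le\mathbb P(s/2\le S\le s)\le\mathbb P(S\le s)\le s^\alpha.\tag{3}$$
For $v\le1$, let $\mathcal A(v)$ be the event that, for all $r$, $S_{1,r}\in[v\alpha/2,v\alpha]$ and $S_{k,r}\in[\alpha/2,\alpha]$ for $k\ge2$. Then
$$\mathbb P(\mathcal A(v))\ge e^{-C\alpha}v^{R\alpha},\qquad 2^{-K}v\alpha^K\le\gamma_r\le v\alpha^K\ \text{ on }\mathcal A(v).\tag{4}$$

**Chernoff bounds.** Let $X$ be Poisson, or a sum of independent Bernoulli variables, with mean $\mu$. Then $\mathbb Ee^{\theta X}\le e^{\mu(e^\theta-1)}$ for all real $\theta$, so
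$$\mathbb P(|X-\mu|\ge u)\le2e^{-u^2/(2\mu+2u)},\qquad\mathbb P(X\ge u)\le(e\mu/u)^u.\tag{5}$$
In particular, $\mathbb Ee^{\theta N-(e^\theta-1)F}\le1$. The choices $\theta=-1$ and $\theta=-\log(1-\epsilon)$ give
$$\mathbb P(N\le u,\ F\ge4u)\le e^{-u},\qquad\mathbb P(N\ge u,\ F\le(1-\epsilon)N)\le e^{-\epsilon^2u/2}.\tag{6}$$

**Thinning.** Given the weights of the other types, the active nodes of $\Pi_{k,r}$ form a Poisson process with intensity $\alpha(1-e^{-x\prod_{l\ne k}S_{l,r}})\nu(\mathrm dx)$. By Frullani's integral, $D_k$ is therefore conditionally Poisson with mean
$$\mu_k=\alpha\sum_r\log\Big(1+\prod_{l\ne k}S_{l,r}\Big).$$

**Urn representation.** A normalized Gamma process is a Dirichlet process independent of its total mass. Condition on all $S_{k,r}$ and $T_r$. By Blackwell and MacQueen (1973), the $D_{k,r}$ are then independent, and $D_{k,r}$ is a sum of independent Bernoulli variables with means $\alpha/(\alpha+i)$, $0\le i<T_r$. Its mean lies between $\alpha\log(1+T_r/\alpha)$ and $1+\alpha\log(1+T_r/\alpha)$.

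**Two general theorems.** The Harris–FKG inequality says that increasing square-integrable functions of a Poisson process have nonnegative covariance (Last and Penrose, 2017, Theorem 20.4).

The Gärtner–Ellis theorem applies when $s_\alpha\to\infty$ and $s_\alpha^{-1}\log\mathbb Ee^{s_\alpha\langle\theta,X_\alpha\rangle}$ converges to a finite differentiable function on $\mathbb R^n$. It says that $X_\alpha$ satisfies a large deviation principle with speed $s_\alpha$, whose rate is the Legendre transform of that function (Dembo and Zeitouni, 1998, Theorem 2.3.6).

## B Ratios of the typical order

**Analysis of $N$.** Define $G=\sum_{k,r}\big(\alpha^{-1}\sum_{x\in\Pi_{k,r}}g(x)-c_K\big)$.

**Lemma B.1.** *For $0<\delta\le1$,*
$$\mathbb P(|G|>\delta)\le Ce^{-c\alpha\delta^2},\qquad\mathbb P(|F/\alpha^K-y_0-G|>\delta)\le Ce^{-c\alpha\delta}.$$

*Proof.* Let $\varphi$ be real with $|\varphi(x)|\le C\sqrt x$. Then $\int(e^{\theta\varphi}-1-\theta\varphi)\,\mathrm d\nu\le C'\theta^2$ for $|\theta|\le1$. Campbell's formula gives
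$$\mathbb P\Big(\Big|\alpha^{-1}\sum_{x\in\Pi_{k,r}}\varphi(x)-\int\varphi\,\mathrm d\nu\Big|>b\Big)\le2e^{-c\alpha\min(b,b^2)}.\tag{7}$$
Since $f(x)\le\prod_k\sqrt{x_k}$, this applies to $g$ and proves the first bound.

The function $v\mapsto e^{-v/2}(1-\exp(-e^v))$ is Schwartz. By Fourier inversion there is an integrable $\chi$ with
$$1-e^{-u}=\int_{\mathbb R}u^{s}\chi(\zeta)\,\mathrm d\zeta\quad(u>0),\qquad s=\tfrac12+\mathrm i\zeta .$$
We have $\int x^s\,\mathrm d\nu=\Gamma(s)$ and $|\Gamma(s)|\le\sqrt\pi$. Put $\Delta_{k,r}(\zeta)=\alpha^{-1}\sum_{x\in\Pi_{k,r}}x^s-\Gamma(s)$. Fubini's theorem gives
$$F/\alpha^K=\sum_r\int\prod_k\big(\Gamma(s)+\Delta_{k,r}\big)\,\chi\,\mathrm d\zeta .$$
The terms of degree zero and one in $\Delta$ are $y_0$ and $G$.

Let $B=\sum_{k,r}(\int|\Delta_{k,r}|^K|\chi|\,\mathrm d\zeta)^{1/K}$. By Hölder's inequality, the other terms total at most $CB^2$ in absolute value when $B\le1$. Integrating (7) for real and imaginary parts gives $\|\Delta_{k,r}(\zeta)\|_{L^j}\le C\sqrt{j/\alpha}$ for $K\le j\le\alpha$, uniformly in $\zeta$. Minkowski's integral inequality gives the same bound for $B$.

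Markov's inequality with $j=c\alpha b^2$ now yields $\mathbb P(B>b)\le Ce^{-c\alpha b^2}$ for $b\le1$, the bound being trivial if $j<K$. Take $b=c\sqrt\delta$. ∎

**Analysis of $D_k$.** For $\theta\in[0,\infty)^K$, let $q(\theta)=\min\{1,\sum_k(1-e^{-\theta_k})\}$.

**Lemma B.2.**

*(i) $\mathbb P(|D_k/d-1|>\delta)\le Ce^{-c\delta^2\alpha L}$ for $0<\delta\le1$.*

*(ii) $\mathbb P(D_k\ge u)\le e^{-u/3}+Ce^{-\alpha^2/2}$ for $u\ge9d$.*

*(iii) $\mathbb E\exp(-\sum_k\theta_kD_k)\le\exp(-d\,q(\theta)+C\alpha)$, uniformly in $\theta$.*

*Proof.* (i) We may assume $\delta^2\alpha L\ge1$. Except with probability $Ce^{-c\delta^2\alpha L}$, all $|\log(S_{l,r}/\alpha)|$ are at most $\delta L/4$. Then $|\mu_k-d|\le\delta d/4+R\alpha^{1/4}\le\delta d/2$, and (5) applies.

(ii) Except with probability $Ce^{-\alpha^2/2}$, all $S_{l,r}$ are at most $\alpha^2$, and then $\mu_k\le3d$. Use the Chernoff bound with parameter $1$.

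(iii) By the urn representation and Jensen's inequality, the expectation is at most
$$\prod_r\mathbb E(1+T_r/\alpha)^{-pq(\theta)}\le\big[\mathbb E(1+T_1/\alpha)^{-p}\big]^{Rq(\theta)}.$$
Now $(1+T_1/\alpha)^{-p}\le\alpha^p\,T_1!/(T_1+p)!$, and the right side has conditional mean at most $\alpha^p\gamma_1^{-p}$. By (3), the bracket is at most $\alpha^p/(p!)^K\le e^{-(K-1)\alpha L+C\alpha}$. ∎

Since $Y=(N/\alpha^K)\prod_k(d/D_k)$, Lemma B.2(i) and (5) show that for fixed $A$ and all $0<\eta\le1$,
$$\mathbb P\big(F\le A\alpha^K,\text{ and }N=0\text{ or }|Y-F/\alpha^K|>\eta\big)\le Ce^{-c\eta^2\alpha L}.\tag{8}$$
Taking $A=y_0+2$ and using Lemma B.1, we obtain
$$\mathbb P\big(N=0\text{ or }|Y-y_0-G|>\eta\big)\le Ce^{-c\alpha\min\{\eta,\ \eta^2L\}}.\tag{9}$$

**Proof of Theorem 3.1 and Theorem 3.2(a).** The concentration bound follows from (9) and Lemma B.1. By Borel–Cantelli, $D_k/d\to1$ and $Y\to y_0$ along integer $\alpha$, and so $N/\alpha^K\to y_0$ along integers. Since $N$ and $D_k$ are nondecreasing in $\alpha$, these limits extend to real $\alpha$.

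For $1\le z=o(\sqrt\alpha)$ and fixed $\theta$, Campbell's formula and $g(x)\le x$ give
$$\log\mathbb E\exp(\theta z\sqrt\alpha\,G/\sigma)=(1+o(1))\,\theta^2z^2/2 .$$
With $z=1$, this is the central limit theorem for $G$. It transfers to $Y$ by (9) with $\eta=\epsilon/\sqrt\alpha$.

For (a), take $z=\sqrt\alpha\,|y-y_0|/\sigma$. Gärtner–Ellis gives $-\log\mathbb P(\pm G\ge u|y-y_0|)\sim u^2z^2/2$ for each $u>0$. With $\eta=\epsilon|y-y_0|$, the exponent in (9) is of larger order than $z^2$. Take $u=1\pm\epsilon$ and let $\epsilon\to0$. ∎

**Proof of Theorem 3.2(b).** Let $w(x)=x^{1/4}+x^{3/4}$ and $C_w=\int(e^w-1)\,\mathrm d\nu<\infty$. The inequality $uv\le\phi(u)+e^v-1$ and Campbell's formula give
$$\int w\,h_{k,r}\,\mathrm d\nu\le\mathcal H(h)+C_w,\qquad\mathbb P\Big(\sum_{x\in\Pi_{k,r}}w(x)>(M+C_w)\alpha\Big)\le e^{-M\alpha}.\tag{10}$$

*Properties of $I$.* Let each $h_{1,r}$ equal a constant $u\ge0$ on $[a,\infty)$, and let $h=1$ otherwise. For $a$ small enough, a suitable $u$ gives any prescribed positive value of $\Phi$. Thus $I$ is finite on $(0,\infty)$.

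Suppose $\mathcal H(h)<\infty$. Along the segment from $1$ to $h$, the functional $\Phi$ is continuous and $\mathcal H\le\mathcal H(h)$. Hence
$$I(y')\le\mathcal H(h)\quad\text{whenever }y'\text{ lies between }y_0\text{ and }\Phi(h).\tag{11}$$
In particular, $I$ is locally bounded on $(0,\infty)$.

To prove continuity, suppose $\mathcal H(h)\le M$ and $\Phi(h)\ge y_1>0$. By (10), the region $x_1<a$ contributes at most $Ra^{1/4}(M+C_w)^K$ to $\Phi(h)$. Fix $a$ so that this is at most $y_1/2$. Multiply each $h_{1,r}$ on $[a,\infty)$ by $v\in[1/2,3/2]$. Then $\Phi$ changes linearly in $v$, with slope at least $y_1/2$. The entropy changes by at most $C|v-1|$, with $C$ depending on $M$ and $y_1$, because
$$\phi(vu)=v\phi(u)+uv\log v+1-v,\qquad u\le\phi(u)+e-1 .$$
So $I$ is locally Lipschitz on $(0,\infty)$.

*Discretization.* Fix a small $\eta$ and a large $M$, and put $\epsilon=\eta/(R(M+C_w)^K)$. The ratio $\sqrt x/w(x)$ is bounded and vanishes at $0$ and $\infty$. Therefore we can divide a compact subinterval of $(0,\infty)$ into finitely many cells and find $f_\epsilon$, constant on products of cells and zero elsewhere, with $|f-f_\epsilon|\le\epsilon\prod_kw(x_k)$. Define $\Phi_\epsilon$ using $f_\epsilon$. By (10), $|\Phi-\Phi_\epsilon|\le\eta$ on $\{\mathcal H\le M\}$.

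Let $\hat h_{k,r}$ equal $|\Pi_{k,r}\cap A|/(\alpha\nu(A))$ on each cell $A$, and $1$ elsewhere. By Gärtner–Ellis, the finite-dimensional vector $\hat h$ satisfies a large deviation principle with speed $\alpha$ and rate $\mathcal H$. By (8) and (10), except with probability $Ce^{-M\alpha}$, we have $N\ge1$ and $|Y-\Phi_\epsilon(\hat h)|\le2\eta$.

Suppose $y_*>y_0$. By (11), on the closed set $\{\Phi_\epsilon\ge y_*-3\eta\}$ we have $\mathcal H\ge\min\{M,I(y_*-4\eta)\}$. This is a lower bound for $\liminf\Psi/\alpha$.

Conversely, choose $h$ with $\Phi(h)=y_*+5\eta$ and $\mathcal H(h)\le I(y_*+5\eta)+\eta<M$. Replace $h$ by its $\nu$-average on each cell, and by $1$ elsewhere. This preserves $\Phi_\epsilon$ and does not increase $\mathcal H$. The result lies in the open set $\{\Phi_\epsilon>y_*+3\eta\}$, so $\limsup\Psi/\alpha\le I(y_*+5\eta)+\eta$.

Let $\eta\to0$. The case $y_*<y_0$ is the same with the shifts and the inequalities defining the two sets reversed. Finally, $I(y_*)>0$ by Theorem 3.1. ∎

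## C Dense hypergraphs

Write $Q(\tau)=\min\{1,K(1-e^{-\tau})\}$.

**Lemma C.1.** *If $\tau>0$, $X\in(0,\infty)^K$ and $\prod_kX_k\ge\tau^K$, then $q(X)\ge Q(\tau)$.*

*Proof.* Put $a_k=1-e^{-X_k}$. We may assume $A=\sum_ka_k<1$. On the simplex $\{a\ge0:\sum_ka_k=A\}$, the product $\prod_kX_k$ has an interior maximum. There, by Lagrange multipliers, $X_ke^{-X_k}$ does not depend on $k$.

If $X_i<X_j$ at the maximum, then $X_j>1$, because $xe^{-x}$ increases on $[0,1]$. Hence
$$1-a_j=e^{-X_j}<X_je^{-X_j}=X_ie^{-X_i}\le a_i,$$
contradicting $A<1$. So the maximum has equal coordinates, and $\tau\le-\log(1-A/K)$. ∎

**Proof of Theorem 3.2(c).** On $\mathcal A(\alpha^{1-K})$, the process $T$ has exactly one point with conditional probability at least $e^{-R\alpha}$. A single edge has $\rho=1$, so (4) gives
$$\Psi\le d+C\alpha.\tag{12}$$
Since $Q(1)=1$, the case $\tau\to\infty$ follows from (12), monotonicity in $t$, and the case $\tau=1$.

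Assume then that $\tau\to\tau_*<\infty$, and put $M=y^{1/K}$. We have $d\tau=\alpha M\log M$, $M\to\infty$ and $M=o(L)$. In particular, $\alpha M=o(dQ(\tau))$.

*Upper bound on the probability.* Set
$$\lambda=\log M-\log\log M,\qquad s=\frac1{2\lambda},\qquad Z_k=\sum_r\sum_{x\in\Pi_{k,r}}x^s .$$
Since $f(x)\le\prod_kx_k^s$, we have $F\le\prod_kZ_k$. For $x\le1$ we have $e^{\lambda x^s}-1\le e^\lambda x^s$, and for $x\ge1$ we have $\lambda x^s\le\lambda+x/2$. Thus
$$\log\mathbb Ee^{\lambda Z_k}\le R\alpha e^\lambda(2\lambda+2)=O(\alpha M).$$

Adding a node increases $\exp(\lambda\sum_kZ_k)$. It decreases the conditional mean of $\exp(-\sum_k\theta_kD_k)$, because it only adds possible edges. Apply Harris–FKG to truncations of the first function, remove the truncation, and use Lemma B.2(iii). Uniformly in $\theta\ge0$, this gives
$$\mathbb P(\lambda Z_k\ge\theta_kD_k\ \text{for all }k)\le\mathbb Ee^{\lambda\sum Z_k}\;\mathbb Ee^{-\sum\theta_kD_k}\le e^{-dq(\theta)+O(\alpha M)}.\tag{13}$$

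Lemma B.2(iii), with one coordinate equal to $\sqrt L$ and the rest zero, gives $\mathbb P(\min_kD_k\le\alpha)\le e^{-d+o(d)}$. Off this event, $\rho\ge t$ implies $N\ge(\alpha/\Lambda)^K$. By (6), we then have $F\ge(1-1/L)N$, except with probability at most $e^{-d}$.

On the remaining event, the variables $X_k=\lambda Z_k/D_k$ satisfy
$$\prod_kX_k\ge(1-1/L)\lambda^Kt=:\tilde\tau^K,\qquad\tilde\tau\sim\tau .$$
Put $\theta_k=\alpha^{-1}\lfloor\alpha\min(X_k,\alpha)\rfloor$. Then $\theta_k\le X_k$, and Lemma C.1 gives $q(\theta)\ge Q(\tilde\tau)-2K/\alpha$. There are at most $(\alpha^2+1)^K$ such vectors $\theta$. A union bound in (13) yields $\Psi\ge(1-o(1))\,dQ(\tau)$.

*Lower bound on the probability.* Fix $\epsilon>0$, and $A\ge2$ with $1-e^{-A^K}>1/(1+\epsilon)$. Put
$$\beta=e^{-\tau_*},\quad a=(\alpha L^2)^{1-K},\quad n=\lceil(1+\epsilon)\beta M\alpha\rceil,\quad\mu=R\alpha\nu[a,1]\sim d .$$
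For each type $k$, impose three independent conditions.

1. The process $\Pi_{k,1}$ has exactly $n$ weights in $[A,A+1]$, and type $k$ has no other weight above $1$.
2. Type $k$ has at most $\beta\mu$ weights in $[a,1]$.
3. The weights of type $k$ below $a$ sum to at most $2R\alpha a$.

By Stirling's formula, the first has probability $\exp(-(1+\epsilon+o(1))\beta\tau d)$. If $\tau_*>0$, the second has probability $\exp(-(1-\beta-\beta\tau_*+o(1))d)$. If $\tau_*=0$, its probability tends to $1/2$. The third has probability at least $1/2$, by Markov's inequality. So all conditions hold with probability at least
$$\exp\big(-(1+\epsilon+o(1))\,dK(1-e^{-\tau})\big).$$

Given such weights, each type has total weight $O(d)\le\alpha L^2$. A node of weight $x$ is therefore active with probability at most $x/a$, and the expected number of active nodes below $a$ is $O(\alpha)$. Also $n=o(d)$. With conditional probability tending to one, all $D_k\le(1+o(1))\beta d$, and the nodes in condition 1 span at least $n^K/(1+\epsilon)$ edges. Then $Y\ge y$. Let $\epsilon\to0$ and combine with (12). ∎

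## D Very sparse hypergraphs

### D.1 Ratios well above $\alpha^{-(K-1)}$

We first prove Theorem 3.2(d) when $y\ge\alpha^{1-K+\epsilon}$ for some fixed $\epsilon>0$.

*Upper bound on the probability.* Put $u=9^Ky\alpha^K\ge\alpha^{1+\epsilon}$. If $\rho\le t$ and all $D_k\le9d$, then $N\le u$. By Lemma B.2(ii) and (6),
$$\mathbb P(\rho\le t)\le e^{-2d}+\mathbb P(F\le4u).$$
Let $S'_{k,r}$ be the sum of the weights in $\Pi_{k,r}$ that are at most $1$. Its law is that of $S_{k,r}$ conditioned on having no weight above $1$, an event of probability at least $e^{-\alpha}$. Hence $\mathbb E(S'_{k,r})^{-p}\le e^\alpha/p!$. Since $F\ge\frac12\prod_kS'_{k,r}$ for every $r$, independence gives
$$\mathbb P(F\le4u)\le\big[(8u)^p(e^\alpha/p!)^K\big]^R\le e^{C\alpha}y^{Rp}.$$
Thus $\Psi\ge(1-o(1))R\alpha\log(1/y)$.

*Lower bound on the probability.* Condition on $\mathcal A(by)$, where $b>0$ is a small constant. With probability tending to one, $\gamma_r/2\le T_r\le2\gamma_r$ for all $r$. The urn representation then gives $D_k\ge\epsilon\alpha L/4$ for all $k$, again with probability tending to one. On these events
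$$Y\le2Rb\,\big(4R(K-1)/\epsilon\big)^K\,y\le y$$
if $b$ is small enough. By (4), $\Psi\le R\alpha\log(1/y)+O(\alpha)$. ∎

### D.2 Matchings and hubs

Now let $t=m^{-(K-1)}$, with $m/d$ bounded away from zero. Put
$$\ell_1=\log(m/\alpha),\qquad\ell_2=\log(m/d),\qquad\omega=\exp((\log L)^2).$$
The quantity $\omega$ exceeds every fixed power of $L$, and $\omega=\alpha^{o(1)}$. The function $J$ is continuous and nondecreasing. Differentiating in $b$ shows that, for $\xi>0$,
$$J(\xi)=\min_{0<b\le1}\Big\{1+(K-1)b+K\xi\log\frac{2\xi}{eb}\Big\}.\tag{14}$$
In this range, part (e) amounts to
$$\Psi\sim dJ(\kappa c_0)\ \text{ if }m/d\to c_0\in(0,\infty),\qquad\Psi\sim Km\min\{\ell_1,\kappa\ell_2\}\ \text{ if }m/d\to\infty.\tag{15}$$
Let $\bar D=K^{-1}\sum_kD_k$. Since $N\ge\bar D$, the AM–GM inequality shows that
$$\rho\le t\quad\Longrightarrow\quad\bar D^K\ge m^{K-1}N\ \text{ and }\ \bar D\ge m.\tag{16}$$

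**Matchings.** Suppose $m/d\to\infty$, and let $n=\lceil m\rceil$. By (3), with probability at least $e^{-O(m)}$, all $S_{k,1}$ lie in $[n^{1/K}/2,n^{1/K}]$ and all other masses are at most $1$. Given this, $T_1=n$ and all other $T_r$ vanish with probability at least $e^{-O(m)}$. By the urn representation, the $n$ edges are then disjoint with probability at least $(\alpha/(2n))^{Kn}$. In that case $\rho=n^{1-K}\le t$, so
$$\Psi\le(1+o(1))Km\ell_1.\tag{17}$$

Suppose further that $\ell_1/\log L\to\infty$, so that $\ell_2\sim\ell_1$. Except with probability $Ce^{-m^2/2}$, all $S_{k,r}\le m^2$ and all $T_r\le m^{3K}$. Given such values, $K\bar D$ is a sum of independent Bernoulli variables with mean at most $C\alpha\log m$. By (5) and (16),
$$\mathbb P(\rho\le t)\le Ce^{-m^2/2}+\Big(\frac{C\alpha\log m}{m}\Big)^{Km}.$$
Since $\log\log m=\log(L+\ell_1)=o(\ell_1)$, this proves (15) in this case. From now on we may assume that $m\le\alpha L^{O(1)}$.

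**Hubs.** Fix $b\in(0,1]$ and $\epsilon>0$. Define
$$h^K=\alpha^{1+(K-1)b},\quad a=h^{1-K},\quad z=\alpha^{(K-1)b/2}/\omega,\quad n=\lceil(1+\epsilon)\kappa m/R\rceil .$$
Then $h\le\alpha$ and $az\le h/(\alpha\omega)\to0$. Require each $\Pi_{k,r}$ to have:

- exactly one weight in $[h,2h]$, its *hub*;
- exactly $n$ weights in $[a\omega,az]$, its *leaves*;
- no other weight above $a$, and total weight at most $2\alpha a$ below $a$.

The probability of this event is at least
$$\Big[\tfrac12e^{-\alpha\nu(a,\infty)}\;\alpha\nu[h,2h]\;\frac{(\alpha\nu[a\omega,az])^n}{n!}\Big]^{KR}.$$
We have $\alpha\nu[h,2h]\ge e^{-2\alpha}$ and $\alpha\nu[a\omega,az]\sim bd/(2R)$. So, with $\xi=Rn/d$, the negative logarithm of this probability is at most
$$d\Big(1+(K-1)b+K\xi\log\frac{2\xi}{eb}\Big)+o(m).\tag{18}$$

On this event, the nodes of $\Pi_{k,r}$ other than the hub weigh at most $2naz\le h$ in total. The expected number of edges with two or more non-hub nodes is
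$$O\big((naz)^2h^{K-2}\big)=O\big(n^2/(\alpha\omega^2)\big)=o(n).$$
The expected number of edges containing a weight below $a$ is $O(\alpha ah^{K-1})=o(n)$. At most $KRn+R$ other edges are possible. Each leaf forms an edge with the hubs of the other types with probability at least $1-e^{-\omega}$.

Hence, with conditional probability tending to one, $N\le(1+o(1))KRn$ and all $D_k\ge(1-o(1))Rn$. Then $\rho\le t$.

Optimize (18) over $b$, taking $b=1$ if $m/d\to\infty$, and let $\epsilon\to0$. Together with (17), this proves the upper bounds on $\Psi$ in (15).

### D.3 Optimality of the two constructions

We now prove the lower bounds on $\Psi$ in (15), for $cd\le m\le\alpha L^{O(1)}$. Call an event *negligible* if its negative log-probability, divided by $m\log L$, tends to infinity. The rates in (15) are $O(m\log L)$, so negligible events can be discarded. Put
$$U=\alpha\omega,\qquad m_0=m/\sqrt{\log L}.$$

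For a node $i$ of weight $x$ in $\Pi_{k,r}$, let $\lambda_i=x\prod_{l\ne k}S_{l,r}$. Call the node *light* if $\lambda_i<\omega^2$, and *faint* if $\lambda_i<1/\omega$. Call the $\lceil\alpha\rceil$ heaviest nodes of each $\Pi_{k,r}$ *leading*, and the others *ordinary*.

**Step 1: preliminary bounds.** On $\{\rho\le t\}$, outside a negligible event, the following hold for all $k,r$.

1. We have $e^{-U}\le S_{k,r}\le U$. This follows from the Gamma tail bounds and (3).
2. We have $F\le U$. Indeed, Lemma B.2(ii) gives $D_k\le\alpha\omega^{1/(2K)}$. Then $N\le\alpha\sqrt\omega\le U/4$, and (6) applies.
3. The light nodes of $\Pi_{k,r}$ satisfy $\sum_i\lambda_i\le\alpha\omega^3$. Indeed, given the other types, Campbell's formula bounds the mean of $\exp(\sum_i\lambda_i/\omega^2)$ by $e^{2\alpha}$.
4. At most $m_0$ faint nodes of $\Pi_{k,r}$ are active. By thinning, their number is conditionally Poisson with mean at most $\alpha/\omega$. By (5), the failure probability is at most $\omega^{-m_0}=\exp(-m(\log L)^{3/2})$.

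Call component $r$ *large* if $\gamma_r>\alpha\omega^7$, and *small* otherwise.

**Step 2: large components need one edge per node.** We claim that, outside a further negligible event, every large component satisfies
$$N_r\ge\sum_kD_{k,r}-Cm_0.\tag{19}$$
Condition on weights satisfying items 2 and 3, and fix a large component. The number of its points containing two or more light nodes is Poisson, with mean at most $K^2(\alpha\omega^3)^2/\gamma_r\le K^2\alpha/\omega$. Outside a negligible event, this number is at most $m_0$.

Next let $i$ be an ordinary node that is not light. Then no leading node of its type is light. Let $\pi$ be the product of the normalized weights of the other $K-1$ types, and let $\mathcal B$ be the set of $(K-1)$-tuples containing an ordinary node. Each $\mathbf j\in\mathcal B$ has $\pi(\mathbf j)\le1/\alpha\le\omega^{-2}$. Therefore
$$\alpha\omega\ge F\ge\alpha\sum_{\mathbf j\in\mathcal B}\big(1-e^{-\omega^2\pi(\mathbf j)}\big)\ge\tfrac12\alpha\omega^2\pi(\mathcal B),$$
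and so $\pi(\mathcal B)\le1/2$. With probability at least $1-e^{-\omega^2/2}$, the node $i$ thus has a *private edge*, meaning an edge in which it is the only ordinary node.

These events are independent for different $i$, since they involve disjoint sets of edges. There are at most $2KU$ nodes that are not light, because each is active with probability at least $1/2$ and $\sum_kD_k\le KN$. So the probability that at least $\alpha$ of these events fail is at most $2^{2KU}e^{-\alpha\omega^2/2}$, which is negligible.

Discard the leading nodes, the nodes whose event failed, and the light nodes that share an edge with another light node. This removes $O(m_0)$ nodes. Assign to each remaining active node a private edge if it is not light, and any incident edge if it is light. A private edge contains no other remaining node, and no two remaining light nodes share an edge. The assignment is therefore injective, which proves (19).

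**Step 3: active weights lie in short windows.** Let $x_{k,r}$ be the smallest leading weight of $\Pi_{k,r}$, and set
$$\bar\gamma_r=\max(\gamma_r,\alpha),\qquad a_{k,r}=S_{k,r}/\bar\gamma_r,\qquad z_{k,r}=\max\{1,\ x_{k,r}/a_{k,r}\}.$$
Since $x_{k,r}\le S_{k,r}/\alpha$, we have $z_{k,r}\le\bar\gamma_r/\alpha$. Moreover,
$$z_{k,r}\,z_{l,r}\le2\omega\bar\gamma_r/\alpha\qquad(k\ne l).\tag{20}$$
This is clear if either factor equals $1$. Otherwise $\bar\gamma_r=\gamma_r$, and each pair of leading nodes of types $k$ and $l$ lies in a common edge with probability at least $1-e^{-z_{k,r}z_{l,r}/\gamma_r}$. There are at least $\alpha^2$ such pairs, so this quantity is at most $F/\alpha^2\le\omega/\alpha$. This gives (20).

Define the *window* of $\Pi_{k,r}$ as the smallest closed interval that contains $[a_{k,r}/\omega,\ a_{k,r}z_{k,r}]$ and whose endpoints are integer powers of $e$. Nodes above the window are leading, and nodes below it are faint.

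Let $n_0$ count the nodes above the windows. Let $n_1$ and $n_2$ count the nodes inside the windows of the small and large components, respectively. Let $V_0,V_1,V_2$ be the total $\alpha\nu$-measures of these three regions, and put
$$b=\Lambda^{-1}\sum_r\log(\bar\gamma_r/\alpha)\in[0,\,1+o(1)].$$
Then $n_0=O(\alpha)$, and
$$V_0+V_1+V_2\ge d+(K-1)bd-O(\alpha),\qquad V_1=O(\alpha\log\omega),\qquad V_2\le\tfrac K2bd+o(d).\tag{21}$$
The first bound uses $\prod_ka_{k,r}\le\bar\gamma_r^{1-K}$ and $\nu(a,\infty)\ge\log(1/a)-1$. The second uses $z_{k,r}\le\omega^7$ in small components. The third follows by summing the logarithm of (20) over pairs of types.

Let $Ku$ and $Kv$ be the numbers of active nodes in the small and large components, so that $\bar D=u+v$. Put $u'=(u-Cm_0)_+$ and $v'=(v-Cm_0)_+$, with $C$ large. Item 4, (19) and $N_r\ge\max_kD_{k,r}$ give
$$n_1\ge Ku',\qquad n_2\ge Kv',\qquad N\ge u'+Kv'.$$
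By (16), $\bar D\ge m$, so $u'+v'\ge(1-o(1))\bar D$. With $\theta=v'/(u'+v')$, the first inequality in (16) then yields
$$u'+v'\ge(1-o(1))\,m\,\big(1+(K-1)\theta\big)^{1/(K-1)}.\tag{22}$$

**Step 4: the probability of the windows.** A *profile* records the windows, the set of large components, and $n_0,n_1,n_2$. By item 1, there are $U^{O(1)}$ choices of windows. For each choice that can occur, $V_1+V_2=O(d)$, so $n_1+n_2>U$ has probability at most $e^{-U}$. After discarding this negligible event, $e^{O(L)}$ profiles remain. It suffices to bound the probability of each one, uniformly.

For a fixed profile the three regions are deterministic and disjoint. Its probability is therefore at most $\prod_{i=0}^2e^{-V_i}V_i^{n_i}/n_i!$. Use $V_0^{n_0}/n_0!\le L^{n_0}e^{V_0/L}$, $n!\ge(n/e)^n$ and (21), taking $b,u',v'$ from any retained outcome with this profile. The probability is then at most $e^{-\mathcal C}$, where
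$$\mathcal C=d+(K-1)bd+\sum_{i=1}^2n_i\log\frac{n_i}{eV_i}-o(d).$$
Terms with $n_i=0$ are read as zero.

*The case $m/d\to c_0\in(0,\infty)$.* Only profiles with $\mathcal C\le dJ(\kappa c_0)$ need attention. The $i$th term of the sum is at least $-V_i$, so both terms are $O(d)$. Since $V_1=o(d)$ and $V_2=O(d)$, this forces $n_1=o(d)$ and $n_2=O(d)$.

Thus $\theta\to1$ in (22), and $\xi=n_2/(Kd)$ is bounded and at least $\kappa c_0-o(1)$. By (21) and (14),
$$\mathcal C/d\ \ge\ 1+(K-1)b+K\xi\log\frac{2\xi}{e(b+o(1))}-o(1)\ \ge\ J(\xi)-o(1)\ \ge\ J(\kappa c_0)-o(1).$$

*The case $m/d\to\infty$.* We have $n\log(n/(eV))\ge n\log(m/V)-m$. By (21), $\log(m/V_i)\ge(1-o(1))\ell_i$. Hence, by (22),
$$\mathcal C\ge(1-o(1))\,Km\,\big(1+(K-1)\theta\big)^{1/(K-1)}\big((1-\theta)\ell_1+\theta\ell_2\big)-O(m).$$
The product of the two factors involving $\theta$ is log-concave on $[0,1]$, so its minimum is at an endpoint. That minimum is $\min\{\ell_1,\kappa\ell_2\}$. This proves (15). ∎

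### D.4 The remaining thresholds

It remains to treat part (d) when $\log(1/y)\sim(K-1)L$, and part (e) when $m=o(d)$. In both cases the claim is $\Psi\sim d$. For each fixed small $\epsilon>0$, eventually
$$(\epsilon d)^{1-K}\le t\le\Lambda^{-K}\alpha^{1-K+\epsilon}.$$
Monotonicity in $t$, Section D.1 and (15) give
$$1-\frac{\epsilon}{K-1}\le\liminf\frac\Psi d\le\limsup\frac\Psi d\le J(\kappa\epsilon).$$
Since $J(0)=1$, letting $\epsilon\to0$ completes the proof of Theorem 3.2. ∎
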